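# When Is Optimal Consensus Fixed-Time? An Integral Criterion and an Episodic Actor-Critic Algorithm for a Class of Strict-Feedback Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies which tracking costs make optimal leader-follower consensus exact in a fixed time. The followers are strict-feedback agents of order $n$ on a leader-rooted directed graph. Follower $i$ pays $Q(|e_i|)+v_i^2$, where $e_i$ is its consensus error and $v_i$ is its input in excess of the feedforward. The penalty $Q$ obeys two-sided power bounds. The nonlinearities obey a growth condition that covers all Lipschitz ones whenever $Q(s)\ge cs^2$. Under these assumptions, the condition
$$\int_0^\infty \left(\frac{s^2}{Q(s)}\right)^{1/(2n)}\frac{ds}{s}<\infty$$
is necessary and sufficient for the team-optimal control to reach exact consensus in a fixed time. It is also equivalent to fixed-time consensus within a constant factor of the optimal cost-to-go, and to exact termination of value iteration after a number of sweeps independent of the initial critic. The quadratic penalty fails the condition.

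For nonlinearities that are small relative to $Q$, the same integral governs the settling time of every open-loop Nash equilibrium. For convex $Q$, with effort measured by the $n$th derivative of a planned output, a model-free actor-critic algorithm learns the unique equilibrium over repeated episodes. It exchanges only outputs and needs no excitation. Under the integral condition and a derivative bound on the leader, its limit tracks the leader exactly outside initial and terminal intervals of fixed length.

**Keywords:** Multi-agent systems; Fixed-time consensus; Optimal control; Reinforcement learning; Graphical games

## 1. Introduction

Consensus protocols for high-order nonlinear agents are often asked to meet two requirements. They should settle within a time independent of the initial state [1], and they should minimize a performance index. Model-free protocols can shape the transient using relative outputs and local states, but make no claim of optimality [2]. Reinforcement learning (RL) addresses optimality through graphical games [3] and optimized backstepping [4].

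Delshad and Babazadeh [5] combine the two requirements for unknown strict-feedback agents on directed graphs. Their policy has two terms. The first is derived from a quadratic index. The second contains the powers $1/3$ and $3$ of the error, is responsible for the settling time, and is not charged in the index. The stated guarantee is convergence to a neighborhood of consensus. This leaves open whether one control can be both optimal and exactly fixed-time.

The usual response is inverse optimality, in which a Lyapunov function is chosen first and a cost is constructed to fit it [6, 7]. Vu and Doan [8, Remark 2] explicitly ask how an index should be built so that its minimizer has the required convergence. Their multi-agent answer is inverse-optimal, uses a cost that depends on the identified model, and gives practical convergence on a compact domain under finite excitation.

For costs chosen in advance, finite-time arrival goes back to Fuller [9] and to Berkovitz and Pollard [10]. Gugat, Schuster and Zuazua [11] obtain it from nonsmooth tracking terms. Weng, Chitour and Mason [12] obtain it under homogeneity assumptions on the cost. These are sufficient conditions for linear dynamics. For value iteration, general results give convergence in the limit [13] or near-optimality at a stopping time [14]. Finite-time convergence is known for certain Hamilton-Jacobi equations [15].

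This paper gives a necessary and sufficient condition. Its integral is of Keller-Osserman type [16], in the higher-order form found by Kon'kov and Shishkov [17] for differential inequalities. The proofs compare costs and iterate over scales, in the spirit of the theory of quasi-minima [18]. The contributions are as follows.

- For penalties with two-sided power bounds and nonlinearities satisfying a growth condition, one integral characterizes fixed-time optimal consensus, fixed-time near-optimal consensus, and exact termination of value iteration. It also gives the worst-case settling time up to constants (Theorem 1).
- With a quadratic index and Lipschitz nonlinearities, no state feedback that stays within a constant factor of the optimal cost-to-go is fixed-time, even in the practical sense (Corollary 1).
- For nonlinearities small relative to the penalty, the criterion extends to open-loop Nash equilibria on every leader-rooted directed graph. The constants depend on the network only through a hitting time (Theorem 2).
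- For convex penalties and repeated episodes, an output-only actor-critic algorithm converges to the unique equilibrium of a game in planned outputs. Under the criterion and a bound on the leader, this limit reaches exact consensus in a fixed time (Theorem 3). The nonlinearities may be unknown and of arbitrary growth. As in [5], their compensation is not charged.

## 2. Preliminaries

### 2.1. Fixed-time convergence

Throughout, $|\cdot|$ is the maximum norm and $\bar\xi_{ik}=(\xi_{i1},\dots,\xi_{ik})$.

**Definition 1.** A trajectory $\xi$ on $[t_0,\infty)$ *settles within time $T$* if $\xi(t)=0$ for all $t\ge t_0+T$. A family of trajectories is *fixed-time* if one $T$ serves all its members.

### 2.2. Penalties and their time scales

**Assumption 1.** The penalty satisfies $Q(0)=0$ and $Q(s)>0$ for $s>0$. For some $0<\alpha\le2\le\beta$,
$$\lambda^\alpha Q(s)\le Q(\lambda s)\le\lambda^\beta Q(s),\qquad \lambda\ge1,\ s>0.$$

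Every finite positive combination of positive powers qualifies. Define
$$\tau(s)=\left(\frac{s^2}{Q(s)}\right)^{1/(2n)},\qquad \mathcal I(Q)=\int_0^\infty\tau(s)\frac{ds}{s}.$$
Moving an $n$th-order integrator by $s$ in time $\tau$ takes an input of size $s/\tau^n$. Thus $\tau(s)$ is the time at which effort and penalty balance.

For $\xi\in\mathbb R^{nN}$, let $[\xi]_s=\max_{i,k}\tau(s)^{k-1}|\xi_{ik}|/s$. Since $s\tau^{1-k}=s^{1-(k-1)/n}Q^{(k-1)/(2n)}$, Assumption 1 gives
$$\lambda^{-\beta/2}[\xi]_s\le[\xi]_{\lambda s}\le\lambda^{-1/n}[\xi]_s,\qquad\lambda\ge1.\tag{1}$$
Also, $\tau(\lambda s)/\tau(s)$ lies between two fixed powers of $\lambda$. Hence $\mathcal I(Q)$ and $\sum_{j\in\mathbb Z}\tau(2^j)$ agree up to factors depending only on $n,\alpha,\beta$.

### 2.3. Communication graph

There are $N$ followers. Follower $i$ gives weight $a_{il}\ge0$ to follower $l$, with $a_{ii}=0$, and weight $b_i\ge0$ to the leader. It normalizes these so that $b_i+\sum_la_{il}=1$. Let $A=[a_{il}]$ and $H=I-A$.

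**Assumption 2.** Every follower is reachable from the leader.

Then $H^{-1}=\sum_{k\ge0}A^k$ is nonnegative. Its largest row sum $h$ is the largest expected time for the associated random walk to hit the leader. Put $p=H^{-\top}\mathbf 1\ge\mathbf 1$ and $\langle\zeta,\zeta'\rangle_p=\sum_ip_i\zeta_i\zeta_i'$.

**Lemma 1.** For all $\zeta\in\mathbb R^N$,
$$2\langle\zeta,H\zeta\rangle_p\ge\langle H\zeta,H\zeta\rangle_p+\sum_i\zeta_i^2.$$

**Proof.** Jensen's inequality and $p^\top A=p^\top-\mathbf 1^\top$ give $\sum_ip_i(A\zeta)_i^2\le\sum_l(p_l-1)\zeta_l^2$. Substitute $A\zeta=\zeta-H\zeta$. ∎

## 3. Problem Formulation

As in [5], the followers are
$$\dot x_{ik}=x_{i,k+1}+f_{ik}(\bar x_{ik})+d_{ik}(t),\quad 1\le k\le n,\qquad x_{i,n+1}=u_i,\quad y_i=x_{i1}.\tag{2}$$
The functions $f_{ik}$, the disturbances $d_{ik}$ and the leader output $y_0$ are smooth. The consensus error is $e_i=y_i-\sum_la_{il}y_l-b_iy_0$.

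Solving (2) recursively gives a unique motion $(x_i^\circ,u_i^\circ)$ with $y_i\equiv y_0$. The deviations $\xi_i=x_i-x_i^\circ$ and $v_i=u_i-u_i^\circ$ satisfy
$$\dot\xi_{ik}=\xi_{i,k+1}+F_{ik}(t,\bar\xi_{ik}),\qquad \xi_{i,n+1}=v_i,\qquad e_i=\sum_lH_{il}\xi_{l1},\tag{3}$$
where $F_{ik}=f_{ik}(\bar x_{ik}^\circ+\bar\xi_{ik})-f_{ik}(\bar x_{ik}^\circ)$.

**Assumption 3.** There is $L\ge0$ such that, for all $t\geq 0$ and $s>0$,
$$\tau(s)[F(t,\xi)]_s\le L[\xi]_s\quad\text{whenever }[\xi]_s\le1.$$

If $|F_{ik}|\le L_0|\bar\xi_{ik}|$ and $\bar\tau=\sup\tau<\infty$, this holds with
$$L=L_0\max(\bar\tau,\bar\tau^n).\tag{4}$$
All the examples of [5] admit such an $L_0$, and $\bar\tau$ is finite when $Q(s)=s^2$ or $\mathcal I(Q)<\infty$. Superlinear terms are also allowed. For $Q=s^a+s^b$ with $0<a\le2$, the bound on $F_{ik}$ may include $|\xi_{i1}|^r$, $r\ge1$, if $b\ge2+2n(r-1)$.

The running costs are
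$$\ell_i=q_i(t,e_i)+v_i^2,\qquad \ell=\sum_i\ell_i,\qquad \tfrac12Q(|e|)\le q_i(t,e)\le2Q(|e|),\tag{5}$$
with $q_i$ continuous. The main case is $q_i=Q(|e_i|)$. Inputs are locally square integrable, and $V(t,\xi)=\inf\int_t^\infty\ell$ is the team value.

**Definition 2.** A trajectory of (3) is called:

- *$\rho$-optimal*, for $\rho\ge1$, if it is defined on $[t_0,\infty)$ and $\int_t^\infty\ell\le\rho V(t,\xi(t))$ for every $t\ge t_0$;
- *locally optimal* if on each compact subinterval it minimizes $\int\ell$ for its endpoint states;
- a *Nash trajectory* if on no compact subinterval can a follower lower $\int\ell_i$ by changing only its own input while keeping its endpoint states.

A feedback $v=\pi(t,\xi)$ with cost at most $\rho V$ from every initial pair generates $\rho$-optimal trajectories. Every open-loop Nash equilibrium with finite costs is a Nash trajectory.

The objective is to determine when these families are fixed-time, and to learn an equilibrium by exchanging outputs only.

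## 4. Actor-Critic Design

### 4.1. Centralized critic

Fix $\Delta>0$. From a real-valued initial critic $W_0(t,\xi)$ that is bounded below, value iteration computes
$$W_{m+1}(t,\xi)=\inf_v\left\{\int_t^{t+\Delta}\ell+W_m\big(t+\Delta,\xi(t+\Delta)\big)\right\}.\tag{6}$$
Neither regularity of $W_0$ nor an initial stabilizing policy is assumed.

### 4.2. Distributed actor and critic

In this subsection $Q$ is convex and is extended evenly to $\mathbb R$. Assumption 3 is not used. The task is repeated in episodes $m=0,1,\dots$ on $[0,T_e]$, with the same initial states and leader output. The disturbances may change between episodes.

Follower $i$ keeps a planned output $\hat y_i$ with $\hat y_i^{(n)}=\hat v_i$. Its initial data are fixed across episodes and satisfy $\hat y_i(0)=y_i(0)$; the vector $x_i(0)$ is one choice. With $\hat e_i$ the consensus error of the plans, the indices are
$$\hat J_i=\int_0^{T_e}\big(Q(\hat e_i)+\hat v_i^2\big)\,dt.\tag{7}$$

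Let $S$ denote $n$-fold integration from $0$ on $L^2(0,T_e)$, so that $\|S\|\le T_e^n/n!$. Choose a common step $0<\gamma\le2(n!/T_e^n)^2$ and accuracies $\sigma_m>0$ with $\sum_m\sigma_m<\infty$. The critic $\mu_i^m\in L^2(0,T_e)$ estimates the marginal penalty along the episode. Each episode has three steps.

**Step 1 (actor).** Set
$$\hat v_i^m(t)=-\tfrac12(S^*\mu_i^m)(t)=-\frac12\int_t^{T_e}\frac{(r-t)^{n-1}}{(n-1)!}\,\mu_i^m(r)\,dr.\tag{8}$$

**Step 2 (backstepping).** Track the plan with the approximation-free law of Bechlioulis and Rovithakis [19]:
$$\phi_0=\hat y_i^m,\qquad z_k=x_{ik}-\phi_{k-1},\qquad\phi_k=-\tan\frac{\pi z_k}{2r_k},\qquad u_i=\phi_n,\tag{9}$$
where $r_1=\sigma_m$ and $r_k=1+|z_k(0)|$ for $k\ge2$. Record the measured error $e_i^m$.

**Step 3 (critic).** With $Q^*$ the convex conjugate of $Q$, set
$$\mu_i^{m+1}(t)=\arg\min_{\mu\in\mathbb R}\left\{\gamma Q^*(\mu)+\tfrac12\big(\mu-\mu_i^m(t)-\gamma e_i^m(t)\big)^2\right\}.\tag{10}$$

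Follower $i$ uses only its own state and the scalar $e_i$. No gain depends on the graph or the model. The update is a forward-backward step [20]. It converges on directed graphs because Lemma 1 makes the game monotone in the critic variables.

**Lemma 2** (cf. [19]). The closed loop (2), (9) has a solution on $[0,T_e]$ with bounded input, and $|y_i^m-\hat y_i^m|<\sigma_m$.

**Proof.** See Appendix A.

**Lemma 3.** The game (7) has a unique open-loop Nash equilibrium $\hat v^*$. For all initial critics in $L^2$,
$$\sum_m\|\hat v^m-\hat v^*\|^2<\infty,$$
and the actual outputs $y_i^m$ converge uniformly to the equilibrium outputs $\hat y_i^*$.

**Proof.** See Appendix B.

## 5. Fixed-time Consensus Analysis

### 5.1. Estimates at one scale

Let Assumptions 1–3 hold. *At scale $s$* means in the variables
$$\theta=t/\tau(s),\qquad w_{ik}=\tau(s)^{k-1}\xi_{ik}/s,\qquad\nu_i=w_{i,n+1}=\tau(s)^nv_i/s.$$
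The scaled state $w=(w_{ik})_{k\le n}$ satisfies $|w|=[\xi]_s$. By Assumption 3 and triangularity,
$$w_{ik}'=w_{i,k+1}+G_{ik}(\theta,\bar w_{ik}),\qquad |G_{ik}|\le L|\bar w_{ik}|\quad\text{if }|\bar w_{ik}|\le1.\tag{11}$$
Put $\eta_i=w_i-\sum_la_{il}w_l\in\mathbb R^n$, so that $|w_{ik}|\le h\max_l|\eta_{lk}|$. Dividing the cost by $\tau(s)Q(s)$ gives the scaled cost
$$\mathcal J_i(a,b)=\int_a^b(\tilde q_i+\nu_i^2)\,d\theta,\qquad \mathcal J=\sum_i\mathcal J_i,$$
where
$$\tfrac12\min(|\eta_{i1}|^\alpha,|\eta_{i1}|^\beta)\le\tilde q_i\le2\max(|\eta_{i1}|^\alpha,|\eta_{i1}|^\beta).\tag{12}$$
Unless stated otherwise, constants depend only on $n,N,h,\alpha,\beta,L,\rho$. They never depend on the scale.

**Lemma 4.** There is $C_0\ge1$ such that, at any scale and starting time, every $w^0$ with $|w^0|\le1$ can be steered to $0$ in scaled time $C_0$ with $\mathcal J\le C_0|w^0|^\alpha$. The same holds for steering $0$ to $w^0$.

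**Lemma 5.** For all $\delta,B>0$ there is $\epsilon>0$, depending only on $\delta,B,n,\beta$, with the following property. If $\zeta:[0,1]\to\mathbb R^n$ is absolutely continuous and
$$|\zeta|\le2,\qquad\int_0^1|\zeta'|^2\le B,\qquad\int_0^1|\zeta_1|^\beta\le\epsilon,\qquad|\zeta_k'-\zeta_{k+1}|\le B|\bar\zeta_k|+\epsilon\ \ (k<n),$$
then $|\zeta|\le\delta$.

Apply Lemma 5 to each $w_i$, using (11) and (12). This gives $\epsilon(\delta)\in(0,1]$ such that, on any unit interval,
$$|w|\le1\ \text{ and }\ \mathcal J\le\epsilon(\delta)\quad\Longrightarrow\quad|w|\le\delta.\tag{13}$$

**Lemma 6.** The value $V$ is finite and attained. The least cost $\Lambda(t,\xi;t',\xi')$ of joining $(t,\xi)$ to $(t',\xi')$ is attained whenever it is finite.

**Proof of Lemmas 4–6.** See Appendix C.

The last estimate uses the fact that a follower can always deviate by copying the average input of its neighbors.

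**Lemma 7.** There are $L_1\in(0,1]$ and $K_0$, depending only on $n,\alpha,\beta$, with the following property. Suppose $L\le L_1$ and a Nash trajectory has $|w|\le1$ on $[a,b]$, where $b-a$ is a positive integer. Then
$$\sqrt{\mathcal J_i(a,b)}\le K_0\sum_l(H^{-1})_{il}\Big(|\eta_l(a)|^{\alpha/2}+|\eta_l(b)|^{\alpha/2}+L^{\alpha/2}\sqrt{b-a}\Big).\tag{14}$$

**Proof.** See Appendix D.

### 5.2. The criterion

**Theorem 1.** *Under Assumptions 1–3, the following are equivalent.*

*(a) $\mathcal I(Q)<\infty$.*

*(b) For every $\rho\ge1$, the family of all $\rho$-optimal trajectories is fixed-time.*

*(c) For some $\rho$ and $T$, every initial state at time $0$ has a $\rho$-optimal trajectory that settles within time $T$.*

*(d) There is $m_0$ such that, for every real-valued initial critic bounded below, iteration (6) satisfies*
$$W_m(t,\xi)-W_m(t,0)=V(t,\xi)\qquad\text{for all }t,\ \xi\text{ and }m\ge m_0.$$

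*In that case, the least common settling time in (b) lies between $c\,\mathcal I(Q)$ and $C\mathcal I(Q)$ for constants $c,C>0$, and one can take $m_0=\lceil2C\mathcal I(Q)/\Delta\rceil$.*

**Proof.** *(a) implies (b).* Consider a $\rho$-optimal or locally optimal trajectory, taking $\rho=1$ in the second case. Suppose $|w|\le1$ on $[a,b]$ and $b-a\ge2C_0$. Comparison with the motions of Lemma 4, resting at zero in between, gives
$$\mathcal J(a,b)\le K\max(|w(a)|,|w(b)|)^\alpha,\qquad K=2\rho C_0.\tag{15}$$

Let $\delta_0=2^{-\beta/2}$. Choose $\delta_1>0$ with $K\delta_1^\alpha\le\epsilon(\delta_0)$, and then an integer $M\ge\max(C_0,K/\epsilon(\delta_1))$.

Suppose $|w|\le1$ on $[\theta-2M,\theta+2M]$. By (15), this interval costs at most $K$. Each of its two outer quarters therefore contains a unit interval of cost at most $\epsilon(\delta_1)$. By (13), these quarters contain points $a$ and $b$ at which $|w|\le\delta_1$. A second use of (15) gives $\mathcal J(a,b)\le\epsilon(\delta_0)$, and (13) gives $|w(\theta)|\le\delta_0$. By (1), this proves for every $s$ that
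$$[\xi]_s\le1\text{ on }[t-2M\tau(s),\,t+2M\tau(s)]\quad\Longrightarrow\quad[\xi(t)]_{s/2}\le1.\tag{16}$$

On any compact interval $[t_0,t_1]$, continuity gives $[\xi]_{2^j}\le1$ for some $j$. Apply (16) at scales $2^j,2^{j-1},\dots$, each time removing $2M\tau(s)$ from both ends. The result is
$$\xi=0\ \text{ on }[t_0+T,\,t_1-T],\qquad T=2M\sum_{j\in\mathbb Z}\tau(2^j)\le C\mathcal I(Q).\tag{17}$$
Letting $t_1\to\infty$ proves (b).

*(b) implies (c).* Optimal trajectories exist by Lemma 6 and are $1$-optimal.

*(c) implies (a).* Let $j_0<j_1$. Consider a $\rho$-optimal trajectory with $[\xi(0)]_{2^{j_1}}\ge1$ and with $[\xi(t)]_{2^{j_0}}<1$ for all $t\ge T$. For $j_0\le j\le j_1$, let $t_j\le T$ be the last time at which $[\xi]_{2^j}\ge1$.

Fix $j>j_0$ and work at scale $2^j$. Some follower $i$ has $|w_i|=1$ at $t_j$. Afterwards $|w|\le1$, and by (1), $|w|\le2^{-1/n}$ at $t_{j-1}\ge t_j$. By (15), $\int\nu_i^2\le K$ on the unit interval following $t_j$. If $D=(t_{j-1}-t_j)/\tau(2^j)\le1$, then (11) gives
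$$1-2^{-1/n}\le(1+L)D+\sqrt{KD}.$$
So $D$ is bounded below by a positive constant in all cases, and
$$T\ge c\sum_{j_0<j\le j_1}\tau(2^j).\tag{18}$$
Under (c), this applies to all $j_0<j_1$. This proves (a) and the lower bound on the settling time.

*(a) implies (d).* Take $T$ from (17) with $\rho=1$, and let $t'=t+m\Delta\ge t+2T$. Iterating (6) gives
$$W_m(t,\xi)=\inf_{\xi'}\{\Lambda(t,\xi;t',\xi')+W_0(t',\xi')\}.$$
A minimizer for $\Lambda$ is locally optimal, so it vanishes at $t+T$ by (17). Hence, with infinite values allowed,
$$\Lambda(t,\xi;t',\xi')=\Lambda(t,\xi;t+T,0)+\Lambda(t+T,0;t',\xi').$$
The first term equals $V(t,\xi)$, because an optimal trajectory settles within time $T$. The second does not depend on $\xi$. Thus $W_m(t,\cdot)-V(t,\cdot)$ is constant. This constant is finite, since $W_0$ is bounded below and $\xi'=0$ is allowed. As $V(t,0)=0$, (d) follows.

*(d) implies (c).* Take $W_0=0$, so that $W_{m_0}=V$. An optimal trajectory from $(0,\xi)$ then spends at least $V(0,\xi)$ on $[0,m_0\Delta]$, and nothing afterwards. So $e=0$ afterwards, and (3) gives $\xi=0$ one layer at a time. ∎

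**Corollary 1.** *Let Assumption 2 hold, $Q(s)=s^2$ and $|F_{ik}|\le L_0|\bar\xi_{ik}|$. Suppose a feedback $\pi(t,\xi)$ has cost at most $\rho V$ from every initial pair. Then there is no bounded set that contains all its trajectories from a common time onward.*

**Proof.** Here $\tau\equiv1$. Fix a large $j_0$ in (18) and let $j_1\to\infty$. ∎

Under these assumptions, adding a fixed-time stabilizing feedback to a quadratic-optimal policy therefore makes the cost ratio unbounded once the added term is charged.

### 5.3. Equilibria and the distributed algorithm

**Theorem 2.** *There are $L_*,c,C>0$, depending only on $n,\alpha,\beta,h$, such that the following holds under Assumptions 1–3 with $L\le L_*$.*

*(i) If $\mathcal I(Q)<\infty$ and $T=C\mathcal I(Q)$, every Nash trajectory on $[t_0,t_1]$ vanishes on $[t_0+T,t_1-T]$. Every Nash trajectory on $[t_0,\infty)$ settles within time $T$.*

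*(ii) If a Nash trajectory on $[0,\infty)$ with $[\xi(0)]_s\ge1$ settles within time $T'$, then $T'\ge c\int_0^s\tau(r)\,dr/r$.*

**Proof.** All constants in this proof depend only on $n,\alpha,\beta,h$. Assume $L\le L_1$. If $|w|\le1$ on an interval of integer length $D$ with $DL^\alpha\le1$, then $|\eta_l|\le2$ there, and (14) gives
$$\mathcal J_i\le K_1:=(5K_0h)^2\quad\text{for every }i.\tag{19}$$

In particular, on a unit interval with $|w|\le1$, the integral $\int|\eta_l'|^2$ is bounded by a constant, and $|\eta_{lk}'-\eta_{l,k+1}|\le2L$ for $k<n$. Lemma 5 gives $\epsilon_1(\delta)>0$ such that, on such an interval,
$$L\le\epsilon_1(\delta)\ \text{ and }\ \mathcal J_l\le\epsilon_1(\delta)\quad\Longrightarrow\quad|\eta_l|\le\delta.\tag{20}$$

After a shift of time, suppose $|w|\le1$ on $[-2M,2M]$, where $M$ is an integer, $4ML^\alpha\le1$ and $L\le\epsilon_1(\delta)$. Divide this interval into $4M$ unit intervals. For each $l$, (19) shows that at most $K_1/\epsilon_1(\delta)$ of them have $\mathcal J_l>\epsilon_1(\delta)$. By (20),
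$$\frac1M\sum_{j=M}^{2M-1}\Big(|\eta_l(-j)|^{\alpha/2}+|\eta_l(j)|^{\alpha/2}\Big)\le2\delta^{\alpha/2}+\frac{2K_1}{M\epsilon_1(\delta)}.$$
Apply (14) on $[-j,j]$ and average over these $j$. For every $i$,
$$\sqrt{\mathcal J_i(0,1)}\le2K_0h\left(\delta^{\alpha/2}+\frac{K_1}{M\epsilon_1(\delta)}+L^{\alpha/2}\sqrt M\right).$$

Put $\delta_2=2^{-\beta/2}/h$. Choose $\delta$ small, then $M$ large, and then $L_*\le\epsilon_1(\delta_2)$ small, so that the earlier restrictions hold and the right side is at most $\sqrt{\epsilon_1(\delta_2)}$. By (20), $|\eta_i(0)|\le\delta_2$ for all $i$, so $|w(0)|\le2^{-\beta/2}$. This is (16), and the iteration leading to (17) proves (i).

For (ii), repeat the derivation of (18) with (19) in place of (15). Take $2^{j_1}\le s<2^{j_1+1}$ and let $j_0\to-\infty$. ∎

Replacing $Q$ by $\kappa Q$ multiplies $\tau$ by $\kappa^{-1/(2n)}$ and preserves $\alpha,\beta$. So if $\mathcal I(Q)<\infty$, (4) shows that any Lipschitz agents satisfy $L\le L_*$ for large $\kappa$. Theorem 2 does not assert that equilibria exist for nonlinear agents. For the game (7), existence and uniqueness come from Lemma 3.

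**Theorem 3.** *Let Assumptions 1 and 2 hold, let $Q$ be convex with $\mathcal I(Q)<\infty$, and let the smooth functions $f_{ik},d_{ik}$ be arbitrary. Take $T=C\mathcal I(Q)$ from Theorem 2 and $T_e>2T$. Suppose*
$$|y_0^{(2n)}|\le Q'(0^+)/4\quad\text{on }[0,T_e].$$
*Then, for all initial states and all initial critics in $L^2$, the outputs under the episodic algorithm (8)–(10) converge uniformly to those of the unique equilibrium of (7), and*
$$\hat y_i^*(t)=y_0(t)\qquad\text{for all }i\text{ and }t\in[T,T_e-T].$$
*If $y_0^{(n)}\equiv0$, this holds on $[T,T_e]$, and $\hat v^*$ extended by zero is an equilibrium of the infinite-horizon game.*

**Proof.** Convergence is Lemma 3. The variables $\xi_{ik}=\hat y_i^{(k-1)}-y_0^{(k-1)}$ and $v_i=\hat v_i-y_0^{(n)}$ satisfy (3) with $F=0$, and
$$\hat v_i^2=v_i^2+2y_0^{(n)}v_i+(y_0^{(n)})^2.$$
Suppose follower $i$ changes $\hat y_i$ by $\psi$ on a subinterval while keeping its endpoint states. Then $\hat e_i$ changes by $\psi$. Integration by parts shows that the integral of the cross term changes by $2(-1)^n\int y_0^{(2n)}\psi$. The equilibrium is therefore a Nash trajectory for
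$$q_i(t,e)=Q(e)+2(-1)^ny_0^{(2n)}(t)\,e.$$
Convexity gives $Q(e)\ge Q'(0^+)|e|$, so $q_i$ satisfies (5). Theorem 2(i) applies with $L=0$.

Now let $y_0^{(n)}\equiv0$. By Appendix B, equilibria are characterized by
$$\hat v_i=-\tfrac12S^*\mu_i,\qquad\mu_i(t)\in\partial Q(\hat e_i(t))\ \text{ a.e.}\tag{21}$$
Let $\mu^*$ be a multiplier for $\hat v^*$. The function $S^*(\mu_i^*\mathbf 1_{(T,T_e]})$ is $C^{n-1}$ and is a polynomial of degree less than $n$ on $[0,T]$. On $(T,T_e-T)$ it equals $-2\hat v_i^*=0$. Hence it also vanishes on $[0,T]$.

Truncating $\hat v^*$ and $\mu^*$ at $T$ therefore preserves the first relation in (21). It preserves the second because the errors then stay at zero and $0\in\partial Q(0)$. The truncated input is thus an equilibrium on every horizon of length at least $T$, and it equals $\hat v^*$ by uniqueness. It costs nothing after $T$, so it is also an infinite-horizon equilibrium. ∎

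The penalty $Q=\kappa(s+s^4)$ covers every leader with $|y_0^{(2n)}|\le\kappa/4$, and gives $T$ proportional to $\kappa^{-1/(2n)}$. Exactness in Theorem 3 is a property of the limit. The physical input is bounded in each episode, but no bound uniform over episodes is claimed.

## 6. Case Studies

The examples are worked analytically, with $q_i=Q(|e_i|)$.

**Example 1 (penalties).** For $0<a\le b$, the penalty $s^a+s^b$ satisfies the criterion exactly when $a<2<b$. The powers $1/3$ and $3$ used in [5] thus become compatible with optimality when they are placed in the marginal penalty, through $Q=s^{4/3}+s^4$.

Closer to the quadratic case, the order of the agents matters. For $r>0$, the penalty $Q=s^2(r+|\ln s|)^r$ satisfies Assumption 1 with $\alpha=1$ and $\beta=3$. It satisfies the criterion exactly when $r>2n$.

**Example 2 (dependence on the graph).** Take two single integrators with $a_{12}=a_{21}=1-1/h$, a constant leader, equal initial errors $\xi>0$, and a convex $C^1$ penalty with $\mathcal I(Q)<\infty$. On symmetric motions, $e_i=\xi/h$.

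By convexity the team optimum is symmetric, and it obeys $\dot\xi=-\sqrt{Q(\xi/h)}$. The motion $\dot\xi=-\sqrt{hQ(\xi/h)}$, stopped at zero, satisfies (21) and is an equilibrium. Over all initial errors, the two settling times have suprema $h\,\mathcal I(Q)$ and $\sqrt h\,\mathcal I(Q)$. The constants in Theorems 1 and 2 must therefore depend on $h$.

**Example 3 (Assumption 3 cannot be dropped from Theorem 1).** Let $N=1$, $n=2$, and let $Q$ satisfy Assumption 1. Put $\Psi(r)=r+r^k$, with $k$ odd and $2k>\beta$. Consider
$$\dot\xi_1=\xi_2,\qquad\dot\xi_2=-\Psi'(\xi_1)\xi_2+v.$$
The quantity $\xi_2+\Psi(\xi_1)$ has derivative $v$. Settling from $(r,0)$ within time $T$ therefore costs at least $\Psi(r)^2/T$.

Instead apply $v=-\Psi(r)/(2T)$ on $[0,2T]$ and zero afterwards. Then $0\le\xi_1\le r$ up to time $2T$, and $0\le\xi_1\le r\exp(2T-t)$ later. The cost is at most
$$\Psi(r)^2/(2T)+(2T+1/\alpha)Q(r),$$
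which is smaller for large $r$. So for every $T$ there is an initial state from which no optimal trajectory settles within time $T$.

## 7. Conclusion

For penalties with two-sided power bounds and nonlinearities satisfying Assumption 3, the integral $\mathcal I(Q)$ decides whether optimal consensus is fixed-time and whether value iteration terminates exactly. The quadratic index fails this test. For nonlinearities small relative to the penalty, the same integral governs open-loop Nash equilibria on leader-rooted directed graphs. For convex penalties, the equilibrium in planned outputs can be learned over repeated episodes without a model, without excitation, and with only outputs exchanged. Feedback Nash equilibria, and distributed learning in which the full physical input is charged, remain open.

## Appendix A: Proof of Lemma 2

Work on the maximal interval on which $|z_k|<r_k$ for all $k$. The actor (8) is continuous, so $\phi_0$ and $\dot\phi_0$ are bounded.

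Suppose $\phi_0,\dots,\phi_{k-1}$ and $\dot\phi_{k-1}$ are bounded. Then $\bar x_{ik}$ is bounded. With $z_{n+1}=0$,
$$\dot z_k=\phi_k+\big(z_{k+1}+f_{ik}+d_{ik}-\dot\phi_{k-1}\big),$$
and the bracket is bounded. Since $\phi_k\to\mp\infty$ as $z_k\to\pm r_k$, the variable $z_k$ stays away from $\pm r_k$. Thus $\phi_k$ and $\dot\phi_k$ are bounded. By induction, the solution stays in a compact subset of its domain and extends to $[0,T_e]$. ∎

## Appendix B: Proof of Lemma 3

Extend $\langle\cdot,\cdot\rangle_p$ to $L^2(0,T_e)^N$ by integration, and let $\|\cdot\|$ be the unweighted norm. Write $\hat e=e^0+S\omega$, where $\omega=H\hat v$ and $e^0$ is the error for $\hat v=0$.

*Existence and uniqueness.* The functional $\Phi_i(\omega_i)=\int Q(e_i^0+S\omega_i)$ is convex and continuous. Since $H_{ii}=1$, a profile is an equilibrium exactly when $0\in2\hat v_i+\partial\Phi_i(\omega_i)$ for all $i$. With $\Phi=\sum_ip_i\Phi_i$ and the weighted inner product, this reads
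$$0\in2H^{-1}\omega+\partial\Phi(\omega).$$
Lemma 1 gives $\langle2H^{-1}\omega,\omega\rangle_p\ge\|\omega\|_p^2$. Proximal maps are nonexpansive, so $\omega\mapsto\operatorname{prox}_{\lambda\Phi}(\omega-2\lambda H^{-1}\omega)$ is a contraction for small $\lambda>0$. Its fixed points are exactly the solutions of the inclusion. Hence there is exactly one equilibrium.

*Multipliers.* The operator $S$ is bounded from $L^2$ to $L^\infty$. Near any given $\omega_i$, one may therefore replace $Q$ by a globally Lipschitz convex function without changing $\Phi_i$. The subdifferential rules for continuous convex integral functionals [20, Ch. 16] give
$$\partial\Phi_i(\omega_i)=\{S^*\mu:\ \mu(t)\in\partial Q(\hat e_i(t))\text{ a.e.}\}.$$
This proves (21). Its second relation is equivalent to $\mu_i=\operatorname{prox}_{\gamma Q^*}(\mu_i+\gamma\hat e_i)$.

*Convergence.* Let $\tilde\mu^m=\mu^m-\mu^*$ and $\tilde v^m=\hat v^m-\hat v^*=-\frac12S^*\tilde\mu^m$. Then $\hat e^m-\hat e^*=SH\tilde v^m$. Lemma 1 and $\gamma\|S\|^2\le2$ give
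$$\begin{aligned}\|\tilde\mu^m+\gamma SH\tilde v^m\|_p^2&=\|\tilde\mu^m\|_p^2-4\gamma\langle\tilde v^m,H\tilde v^m\rangle_p+\gamma^2\|SH\tilde v^m\|_p^2\\&\le\|\tilde\mu^m\|_p^2-2\gamma\|\tilde v^m\|^2.\end{aligned}$$
By Lemma 2, $|e_i^m-\hat e_i^m|\le2\sigma_m$. The scalar proximal map in (10) is nonexpansive, so for some $C'$ independent of $m$,
$$\|\tilde\mu^{m+1}\|_p\le\big(\|\tilde\mu^m\|_p^2-2\gamma\|\tilde v^m\|^2\big)^{1/2}+C'\sigma_m.$$
Since $\sum\sigma_m<\infty$, the sequence $\|\tilde\mu^m\|_p$ is bounded. Squaring and summing gives $\sum_m\|\tilde v^m\|^2<\infty$. Hence $\hat y^m\to\hat y^*$ uniformly, and Lemma 2 gives the same limit for $y^m$. ∎

## Appendix C: Proofs of Lemmas 4–6

**Lemma 4.** Treat one follower on a unit interval, using a time-varying gain of the kind introduced in [21]. Let $(A_0,B_0)$ be the integrator chain. Choose $\Gamma$ so that $A_1=A_0+B_0\Gamma$ is Hurwitz, and $P\succ0$ with $A_1^\top P+PA_1=-I$. For $g_0\ge1$, set
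$$g=\frac{g_0}{1-\theta},\qquad\zeta_k=\frac{w_k}{g^{k-1}},\qquad\nu=g^n\Gamma\zeta.$$
While $|w|\le1$, (11) gives
$$\zeta'=gA_1\zeta-\frac g{g_0}\operatorname{diag}(0,\dots,n-1)\zeta+\tilde G,\qquad|\tilde G|\le L|\zeta|.$$
For $U=\zeta^\top P\zeta$, there are $c_1,c_2>0$ depending only on $n$ such that
$$U'\le-(c_1g-c_2g/g_0-c_2L)U\le-\tfrac12c_1gU$$
when $g_0$ is large. Taking also $c_1g_0\ge4n$ gives $|\zeta|\le C|w^0|(1-\theta)^n$. Hence $w\to0$ as $\theta\to1$, and $|w|,|\nu|\le\frac12C_1|w^0|$ for a constant $C_1\geq 2$.

If $|w^0|\le1/C_1$, the motion stays in the unit cube, and by (12) it costs at most $C|w^0|^\alpha$. For general $|w^0|\le1$, perform the construction at scale $C_1^ns$. By (1), the initial state has norm at most $|w^0|/C_1$ there. Returning to scale $s$ changes time and cost by bounded factors. Any remaining time is spent at zero, at no cost.

Finally, the substitution $w_k(\theta)\mapsto(-1)^{k-1}w_k(1-\theta)$ preserves the form (11). This gives the steering from zero. ∎

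**Lemma 5.** Otherwise there is a sequence of such functions with $\epsilon\to0$ and $\max|\zeta|>\delta$. It is bounded and equicontinuous, so a subsequence converges uniformly. The limit has $\zeta_1=0$ and, for all $a<b$ and $k<n$,
$$\left|\zeta_k(b)-\zeta_k(a)-\int_a^b\zeta_{k+1}\right|\le B\int_a^b|\bar\zeta_k|.$$
By induction on $k$, it vanishes identically. This contradicts $\max|\zeta|\ge\delta$. ∎

**Lemma 6.** Finiteness of $V$ follows from Lemma 4 at a large scale.

Consider trajectories with a given initial pair and a given bound on the cost. Since $\tau(s)Q(s)\to\infty$ as $s\to\infty$, both $|w^0|$ and $\mathcal J$ are uniformly small at a large scale. Suppose $|w|$ reaches $1$ for the first time at $\theta$. If at least one unit of scaled time has elapsed, (13) gives $|w(\theta)|\le1/2$. Otherwise Gronwall's inequality gives
$$|w(\theta)|\le\exp(1+L)\big(|w^0|+\sqrt{\mathcal J}\big)<1.$$
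Both cases are contradictory, so these trajectories are uniformly bounded.

A minimizing sequence therefore has a subsequence whose inputs converge weakly in $L^2$ and whose states converge uniformly on compact intervals. The limit solves (3) with the same endpoint data. By lower semicontinuity of the cost, it is a minimizer. ∎

## Appendix D: Proof of Lemma 7

Constants here depend only on $n,\alpha,\beta$ and on any indicated subscript. Let follower $i$ deviate to the input $\sum_la_{il}\nu_l+\omega$. Its new relative state $\hat\eta$ satisfies
$$\hat\eta'=A_0\hat\eta+B_0\omega+g,$$
where $g$ collects the nonlinear terms of follower $i$ and its neighbors. Applying Assumption 3 at scale $(R+1)^ns$ and using (1) shows that $|g|\le C_RL$ while $|\hat\eta|\le R$.

Prescribe the values $\eta_i(a)$ at $a$, zero at $a+1,\dots,b-1$, and $\eta_i(b)$ at $b$. Consider one unit interval with prescribed values $\chi_0,\chi_1$, each of norm at most $2$. For $|\chi-\chi_1|\le1$, let $\omega_\chi$ be the minimum-energy input that steers the unperturbed chain from $\chi_0$ to $\chi$. This input and the unperturbed state are bounded by $C_2(|\chi_0|+|\chi|)\le5C_2$.

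Take $R=5C_2+2$, and choose $L_1\le1$ with $3C_RL_1\le1$. Under $\omega_\chi$, the actual state $\hat\eta_\chi$ differs from the unperturbed one by at most $r=3C_RL\le1$. In particular, it stays in $|\hat\eta|<R$. The continuous map
$$\chi\mapsto\chi_1+\chi-\hat\eta_\chi(\text{right endpoint})$$
sends the cube $|\chi-\chi_1|\le r$ into itself. Brouwer's theorem gives an input that reaches $\chi_1$ exactly, with $|\hat\eta|,|\omega|\le C(|\chi_0|+|\chi_1|+L)$.

Concatenating these inputs gives a deviation with the original endpoint states. By (12), along this deviation,
$$\left(\int_a^b(\tilde q_i+\omega^2)\right)^{1/2}\le K_0\Big(|\eta_i(a)|^{\alpha/2}+|\eta_i(b)|^{\alpha/2}+L^{\alpha/2}\sqrt{b-a}\Big)=:Z_i.$$
The Nash property and Minkowski's inequality give
$$\sqrt{\mathcal J_i}\le Z_i+\sum_la_{il}\|\nu_l\|_{L^2(a,b)}\le Z_i+\sum_la_{il}\sqrt{\mathcal J_l}.$$
Thus $H(\sqrt{\mathcal J_i})_i\le Z$ componentwise. Multiplying by the nonnegative matrix $H^{-1}$ proves (14). ∎
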